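# Edge-Private Spectral Graph Clustering: Exponentially Small Error under Pure Privacy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider spectral clustering of an arbitrary graph under edge differential privacy. Koskela, Seif, Poor and Goldsmith stated a misclassification rate for this problem that decays as the inverse square of the privacy budget times the eigengap. We prove an exponential rate. Let $\Delta_k$ be the eigengap, $L_\star$ the largest row norm of the spectral embedding and $\gamma$ the classification margin, and put $\rho=\varepsilon\Delta_k\gamma/L_\star$. We give a polynomial-time mechanism with pure $\varepsilon$-privacy whose expected error rate is $e^{-\Omega(\rho)}$ once $\rho\gtrsim nL_\star^2+\log(L_\star/\gamma)$. For a bounded number of well-separated clusters with bounded coherence, this threshold is a constant. The result follows from a row-by-row guarantee for the embedding, which needs no cluster structure. A lower bound shows that the exponent is optimal up to a constant factor at every level of coherence. It also shows that no private algorithm attains the previously stated rate on all graphs.

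## 1 Introduction

The edges of a social or communication network record relationships that its members may wish to keep secret. Edge differential privacy (DP) protects them by requiring that no single edge noticeably change the distribution of what is published. Spectral clustering places each node at the corresponding row of the matrix of leading eigenvectors and then groups nearby nodes. We ask how many nodes a private algorithm must misplace when nothing is assumed about how the graph was generated.

Koskela, Seif, Poor and Goldsmith [20] posed this question in terms of the eigengap $\Delta_k$, the separation $\Delta_\star$ of the cluster centers and the cluster radius $r_\star$. They apply randomized response and then relabel the nodes at random. Their main result (Theorems 4.1 and 4.2, combined in Lemma K.1) asserts $(\varepsilon,\delta)$-edge DP and, with probability $1-\eta$, the error rate

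$$
O\left(\frac{k\,\log(1/\delta)\log(n/\eta)}{n\,(e^\varepsilon-1)^2\,\Delta_k^2\,(\Delta_\star/2-r_\star)^2}\right).\tag{1}
$$

We show that the answer depends on one further quantity, the coherence of the eigenvectors. At low coherence, (1) can be improved exponentially, with $\delta=0$. At high coherence, (1) is unattainable.

**Related Work.** Adding Gaussian noise to the adjacency matrix [12] requires an eigengap of order $\sqrt n/\varepsilon$. Hardt and Roth [17] and Hardt and Price [16] replaced the dimension by a coherence parameter. The sharpest result of this kind that we know, and the closest to ours for general graphs, is due to d'Orsi and Novikov [10]. They add Gaussian noise to the spectral projector and obtain subspace error $O\big(\sqrt{(k\mu+\log(1/\delta))\log(1/\delta)}/(\varepsilon\Delta_k)\big)$ at coherence $\mu$. For $\delta=n^{-\Omega(1)}$, this is informative only when $\varepsilon\Delta_k\gtrsim\log n$. He, Fichtenberger and Peng [18] cluster graphs privately under conductance assumptions.

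More is known for the two-community stochastic block model. Chen et al. [6] gave efficient $(\varepsilon,\delta)$-DP algorithms, an exponential-time pure DP algorithm with exponentially small error, and a lower bound. Cohen-Addad et al. [8] obtained exact recovery in near-linear time with $\delta>0$. Chen, Sridharan and Steurer [7] recently obtained weak and strong recovery with pure DP in polynomial time. They show that the exponential mechanism [24] fails on a semidefinite relaxation because of its dimension, and they run it on a low-dimensional sketch instead. We stay in full dimension and smooth the score.

We borrow several ideas. Convex programs were used as scores by Hopkins, Kamath and Majid [19]. Scoring a candidate by the norm of a stationarity residual is due to Reimherr and Awan [26]. Our relaxation is the Fantope of Vu et al. [30]. Our analysis uses the Wills functional [23, 25, 29].

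**Our Contributions.**

1. **Row-wise private embedding.** We give a polynomial-time $\varepsilon$-DP mechanism that preserves all but an exponentially small fraction of the rows of the spectral embedding (Theorem 4.6(a)). There is no assumption on degrees, on conductance or on the ratio $\lambda_1/\Delta_k$.

2. **Exponential misclassification rate.** Rounding this embedding gives expected error $e^{-\Omega(\rho)}$ (Theorem 4.6(b)). For well-separated clusters with $k,\mu=O(1)$, the bound (1) is $\log(1/\delta)\log(n/\eta)/(\varepsilon\Delta_k)^2$. Ours is $e^{-\Omega(\varepsilon\Delta_k)}$, and it holds once $\varepsilon\Delta_k$ exceeds a constant.

3. **Private parameter detection.** The mechanism does not need to know the eigengap or the coherence (Theorem 6.1).

4. **Matching lower bound.** The exponent $\rho$ is optimal up to a constant factor (Theorem 7.1). The same construction refutes (1) for coherent graphs.

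Table 1 compares the guarantees. The proofs are in the Appendix, and none of them uses a result of [20].

## 2 Problem Statement & Preliminaries

Let $G$ be a simple graph on $[n]$ with adjacency matrix $A$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Fix $1\le k<n$ and put $\Delta_k=\lambda_k-\lambda_{k+1}$. When $\Delta_k>0$, let the columns of $U\in\mathbb R^{n\times k}$ be the top $k$ orthonormal eigenvectors, let $u_i$ be the $i$th row of $U$, and put

$$
\Pi=UU^\top,\qquad \Pi^\perp=I-\Pi,\qquad L_\star=\max_i\|u_i\|,\qquad \mu=nL_\star^2/k\ge1 .
$$

We call $\mu$ the *coherence*. Since $\Pi e_i=Uu_i$, the rows of $\Pi$ are an isometric copy of the embedding.

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The sum of the Euclidean norms of the rows of $B$ is $\|B\|_{2,1}$. The space $\mathbb S^n$ of symmetric matrices carries the Frobenius inner product.

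**Definition 1 (Error rate).** For labelings $\hat\sigma,\sigma^*\in[k]^n$, let
$$\operatorname{err}(\hat\sigma,\sigma^*)=\frac1n\min_{\pi\in S_k}|\{i:\pi(\hat\sigma_i)\ne\sigma_i^*\}|.$$

**Definition 2 (Edge DP).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-edge DP if $\Pr(\mathcal M(G)\in\mathcal S)\le e^\varepsilon\Pr(\mathcal M(G')\in\mathcal S)+\delta$ for every event $\mathcal S$ and all $G,G'$ differing in one edge. When $\delta=0$ we call it $\varepsilon$-edge DP, or pure DP.

**Definition 3 (Margin).** Let $0<\gamma\le\min(\theta,L_\star)$. The labeling $\sigma^*$ has *margin $\gamma$ at threshold $\theta$* on a set of nodes if, for all $i,j$ in that set,

$$
\|u_i-u_j\|\le\theta-\gamma\ \text{ when }\sigma^*_i=\sigma^*_j,\qquad
\|u_i-u_j\|\ge\theta+\gamma\ \text{ when }\sigma^*_i\ne\sigma^*_j .
$$

If no set is named, it is $[n]$.

To compare with [20], let $\Delta_\star$ be the least distance between two cluster means, and let $r_\star$ be the greatest distance from a row to the mean of its cluster. (In [20], $r_\star$ is defined as a root mean square but used as a maximum in the proof of Lemma 3.3.) If $r_\star<\Delta_\star/4$, Definition 3 holds with $\theta=\Delta_\star/2$ and $\gamma=\Delta_\star/2-2r_\star$. We call the clusters *well separated* if $k\ge2$ and $r_\star\le\Delta_\star/8$. In that case we take $\theta=\Delta_\star/2$ and $\gamma=\Delta_\star/4$.

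Throughout, $0<\varepsilon\le1$ and

$$
\rho=\frac{\varepsilon\,\Delta_k\,\gamma}{L_\star}.
$$

The numbers $k,\gamma,\theta$ are public inputs. Privacy must hold on every graph, whether or not it has the stated margin. Running times count a Laplace variable or a coin of rational bias as one step, and we treat the final eigendecomposition as exact.

## 3 General Framework: Smoothed Exponential Mechanisms

**Convex relaxation.** We relax the rank-$k$ projectors to

$$
\mathcal F=\{X\in\mathbb S^n:0\preceq X\preceq I,\ \operatorname{tr}X=k\},\qquad
\mathcal F_L=\{X\in\mathcal F:X_{ii}\le L^2\text{ for all }i\}.
$$

Every $X\in\mathcal F_L$ has $|X_{ij}|\le L^2$. Since $X^2\preceq X$, it also has $\|Xe_i\|\le L$. The first lemma is a form of the curvature lemma of [30].

**Lemma 3.1 (Curvature).** *Let $M\in\mathbb S^n$ have $k$th eigengap at least $\Delta>0$ and top-$k$ projector $\Pi$. For $X\in\mathcal F$, put $H=X-\Pi$ and $t=\operatorname{tr}(\Pi^\perp X)$. Then*

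$$
\langle M,\Pi-X\rangle\ge\Delta t,\qquad \|H\|_F^2\le2t,\qquad \|\Pi H\Pi+\Pi^\perp H\Pi^\perp\|_*=2t .
$$

**Error Analysis.** The usual analysis of the exponential mechanism loses a term proportional to the dimension. We avoid this loss by comparing the output with a Gaussian. For a function $s$ from a Euclidean space to $[0,\infty]$, and a standard Gaussian $g$ in that space, define

$$
\Phi(s)=\mathbb E\exp\Big(\sup_z\big\{\langle g,z\rangle-\tfrac12\|z\|^2-s(z)\big\}\Big).
$$

If $s$ is zero on a convex body and infinite elsewhere, this is the Wills functional of the body, up to scaling.

**Lemma 3.2 (Gaussian coupling).** *Let $s$ be closed and convex with bounded domain. Suppose $s(0)=0$ and $s(z)\ge a\|z\|^2$ for some $a>0$. Let $\xi$ have density proportional to $\exp(-\min_z\{s(z)+\frac12\|\xi-z\|^2\})$. Then $\xi$ can be coupled with a standard Gaussian $g$ so that*

$$
\mathbb E\|\xi-g\|^2\le\frac2a\log\Phi(s/2).
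$$

The next lemma gives rules for bounding $\Phi$. Part (ii) is a penalized version of the linear case of Mourtada's comparison principle [25].

**Lemma 3.3 (Bounds on $\Phi$).**

*(i) If $\psi(y_1,y_2)=\psi_1(y_1)+\psi_2(y_2)$, then $\Phi(\psi)=\Phi(\psi_1)\Phi(\psi_2)$.*

*(ii) Let $Q$ be a linear map of norm at most one. Suppose every $z$ with $s(z)<\infty$ equals $Qy$ for some $y$ with $\psi(y)\le s(z)$. Then $\Phi(s)\le\Phi(\psi)$.*

*(iii) Let $N\ge\|\cdot\|$ be a norm and put $w=\mathbb E\sup_{N(y)\le1}\langle g,y\rangle$. If $\tau\ge2w$, then $\Phi(2\tau N)\le1+2e^{-\tau^2/2}$.*

**Rounding.** We turn points $y_1,\dots,y_n$ into labels by random pivoting, as in [1]. In round $r=1,\dots,k$, choose an unlabeled node $j$ uniformly at random, if one remains. Give label $r$ to every unlabeled node $i$ with $\|y_i-y_j\|\le\theta$. Any nodes left at the end receive label 1.

**Lemma 3.4 (Rounding).** *Suppose that, outside a set of $m$ nodes, $\|y_i-y_j\|\le\theta$ holds exactly when $\sigma_i^*=\sigma_j^*$. Then random pivoting has expected error rate at most $(k+1)m/n$.*

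## 4 Smoothed Commutator Mechanism

The projector $\Pi$ maximizes $\langle A,X\rangle$ over $\mathcal F$, and it commutes with $A$. Our score uses both facts. The first gives quadratic growth away from $\Pi$. The second gives linear growth, which makes the final exponent linear in $\gamma/L_\star$. For skew-symmetric $M$, define the norm

$$
\|M\|_\diamond=\min\{\|B\|_{2,1}:B-B^\top=M\}.
$$

The mechanism takes two parameters $\Delta$ and $L$, which Section 6 chooses privately. Put

$$
\nu=4\sqrt{\frac{\gamma L}{\varepsilon\Delta}},\qquad
\tau=\frac{\gamma}{64\nu}=\frac{\varepsilon\Delta\nu}{2^{10}L},\qquad\text{so that}\qquad
\tau^2=\frac{\varepsilon\Delta\gamma}{2^{16}L}.\tag{2}
$$

The pair $(\Delta,L)$ is *admissible* if

$$
1\le\Delta\le2n,\qquad \min(1,4k/n)\le L^2\le1,\qquad \gamma\le L,\qquad \tau\ge4L\sqrt n .
$$

These conditions do not involve the graph, and they imply $\tau^2\ge16k$. An admissible pair is *valid for $G$* if $\Delta\le\Delta_k$ and $L\ge L_\star$.

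**Definition 4 (Smoothed commutator mechanism).** For admissible $(\Delta,L)$, let

$$
S_A(X)=-\frac{\langle A,X\rangle}{L^2}+\frac{\|AX-XA\|_\diamond}{L},\qquad
V_A(W)=\min_{X\in\mathcal F_L}\Big\{\frac{\varepsilon}{32}S_A(X)+\frac{\|W-X\|_F^2}{2\nu^2}\Big\}.
$$

The mechanism draws $W\in\mathbb S^n$ with density proportional to $e^{-V_A(W)}$.

The function $V_A$ is the Moreau envelope of a convex function, so this density is log-concave.

**Theorem 4.1 (Privacy).** *The mechanism is $(\varepsilon/4)$-edge DP. The same holds if its density is restricted to a fixed cube.*

We turn to accuracy. The key step writes $X-\Pi$ as a contraction of a point whose norm is controlled by the score.

**Lemma 4.2 (Linear growth of the score).** *Let $(\Delta,L)$ be valid for $G$. There is a linear map $Q:\mathbb R^{n\times k}\oplus\mathbb R^{n\times n}\to\mathbb S^n$ of Euclidean operator norm at most one with the following property. For each $X\in\mathcal F_L$ there are $Y,F$ such that*

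$$
X-\Pi=\frac2\Delta\,Q(Y,F),\qquad \|Y\|_{2,1}+\frac{\|F\|_*}{L}\le3L\,\big(S_A(X)-S_A(\Pi)\big).
$$

With Lemmas 3.2 and 3.3, this shows that the output is close to the projector plus Gaussian noise, although the mechanism has $\delta=0$.

**Theorem 4.3 (Additive-noise representation).** *Let $(\Delta,L)$ be valid for $G$. There is a coupling in which $W=\Pi+\nu Z+D$, where $Z$ is a standard Gaussian in $\mathbb S^n$ and*

$$
\mathbb E\|D\|_F^2\le2^{-11}\,\gamma L\,n\,e^{-\tau^2/2}.
$$

For $M\in\mathbb S^n$, let $\Pi_M$ be a top-$k$ projector of $M$, with ties broken by a fixed rule. Define

$$
\operatorname{bad}(M)=\frac1n\,\big|\{i:\|(\Pi_M-\Pi)e_i\|\ge\gamma/2\}\big| .
$$

**Lemma 4.4 (Row-wise error).** *Let $(\Delta,L)$ be valid for $G$, and let $W'$ be a symmetric function of $W$ with $\|W'-W\|_F\le\nu$. Then $\mathbb E\operatorname{bad}(W')\le3(L/\gamma)e^{-\tau^2/2}$.*

**Lemma 4.5 (Efficient sampling).** *For admissible $(\Delta,L)$, there is an $(\varepsilon/2)$-edge DP algorithm that runs in polynomial time on every graph and outputs $\widehat W\in\mathbb S^n$. If $(\Delta,L)$ is valid for $G$, then $\mathbb E\operatorname{bad}(\widehat W)\le6(L/\gamma)e^{-\tau^2/2}$.*

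The complete procedure is as follows.

> **Algorithm 1.** Input: $G,k,\varepsilon,\gamma,\theta$.
> 1. Choose $(\Delta,L)$ as in Section 6.
> 2. If the pair is admissible, draw $\widehat W$ by Lemma 4.5. Otherwise set $\widehat W=0$.
> 3. Release $\widehat\Pi=\Pi_{\widehat W}$.
> 4. Release the labels $\hat\sigma$ obtained by random pivoting on the rows of $\widehat\Pi$.

The threshold $\theta$ enters only in Step 4, so it can be tuned at no cost in privacy.

**Theorem 4.6 (Main theorem).** *Algorithm 1 is $\varepsilon$-edge DP and runs in polynomial time on every graph. There are absolute constants $c,C>0$ such that the following holds. Suppose $\Delta_k>0$, $0<\gamma\le L_\star$ and*

$$
\rho\ge C\big(k\mu+\log(L_\star/\gamma)\big).\tag{3}
$$

*(a) The expected fraction of nodes $i$ with $\|(\widehat\Pi-\Pi)e_i\|\ge\gamma/2$ is at most $e^{-c\rho}$.*

*(b) If $\sigma^*$ has margin $\gamma$ at threshold $\theta$ on a set of at least $(1-\beta_0)n$ nodes, then*

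$$
\mathbb E\operatorname{err}(\hat\sigma,\sigma^*)\le(k+1)\beta_0+\exp\Big(-c\,\frac{\varepsilon\Delta_k\gamma}{L_\star}\Big).
$$

*In particular, if $\beta_0=0$, recovery is exact with probability at least $1-ne^{-c\rho}$.*

Part (a) can also be applied with the margin $\gamma=\Delta_\star/2-r_\star$ of [20]. It then says that, in expectation, all but an $e^{-c\rho}$ fraction of the rows stay within $\Delta_\star/2$ of their own clean center. Rows that fail this test are what the proof of [20, Lemma 3.3] counts.

**Corollary 4.7.** *For well-separated clusters, $\rho\ge2\varepsilon\Delta_k/(9\sqrt{k\mu})$, and (3) follows from $\rho\ge C'k\mu$ for an absolute constant $C'$. If also $k\mu=O(1)$, the expected error rate is $e^{-\Omega(\varepsilon\Delta_k)}$ once $\varepsilon\Delta_k$ exceeds a constant.*

## 5 Baseline Mechanisms

We analyze two standard constructions in the same setting. They show what simpler methods give, and they cover some cases in which $k\mu$ is too large for (3).

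### 5.1 Propose-Test-Release

Following Dwork and Lei [11], one can test privately whether the non-private clustering is stable, and release it if so.

**Theorem 5.1.** *For $0<\delta<1$, there is an $(\varepsilon,\delta)$-edge DP algorithm, using one eigendecomposition, with the following guarantee. If $\sigma^*$ has margin $\gamma$ at threshold $\theta$ and $\rho\ge40(1+\log(1/\delta))$, it recovers $\sigma^*$ exactly with probability at least $1-e^{-\rho/40}$.*

### 5.2 Inverse Sensitivity

One can also score each partition by the number of edge changes needed to make it correct, as in [3]. This takes exponential time.

**Theorem 5.2.** *Given public $\Delta,L>0$, there is an $\varepsilon$-edge DP algorithm with the following guarantee. If $\Delta_k\ge\Delta$, $L_\star\le L$, and $\sigma^*$ has margin $\gamma$ at threshold $\theta$, then its expected error rate is at most $k\exp\big(1-\varepsilon\Delta\gamma^2/(8L^2)\big)$.*

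### 5.3 Comparison of the Mechanisms

**Table 1.** Guarantees for well-separated clusters. The first three rows are bounds in probability, and the others are bounds in expectation. The third row converts the subspace bound of [10] by the counting argument of [20]. Theorem 5.2 is shown with $\Delta=\Delta_k$ and $L=L_\star$.

| Mechanism | Privacy | Error rate | Condition | Time |
|---|---|---|---|---|
| Analyze Gauss [12, 20] | $(\varepsilon,\delta)$ | $\tilde O\big(n/(\mu\rho^2)\big)$ | none | polynomial |
| Shuffling, as stated in [20] | see Section 7 | $O\big(\log(1/\delta)\log(n/\eta)/(\mu\rho^2)\big)$ | none | polynomial |
| Noisy projector [10] | $(\varepsilon,\delta)$ | $O\big((k\mu+\log(1/\delta))\log(1/\delta)/(\mu\rho^2)\big)$ | none | polynomial |
| Theorem 5.1 | $(\varepsilon,\delta)$ | $e^{-\Omega(\rho)}$ | $\rho\gtrsim1+\log(1/\delta)$ | polynomial |
| Theorem 5.2 | pure | $O(k)\,e^{-\Omega(\rho\gamma/L_\star)}$ | none | exponential |
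| **Theorem 4.6** | **pure** | $e^{-\Omega(\rho)}$ | $\rho\gtrsim k\mu$ | **polynomial** |

Take $\delta=n^{-2}$, as in the experiments of [20], and $k\mu=O(1)$. Every other polynomial-time bound in the table then needs $\rho\gtrsim\log n$ to be nontrivial. Theorem 4.6 applies from constant $\rho$ onward, and it gives exact recovery once $\rho$ is a large multiple of $\log n$. Unlike Theorems 5.1 and 5.2, it also releases the embedding and tolerates nodes that violate the margin.

## 6 Private Detection of the Eigengap and Coherence

The eigengap has sensitivity at most 2, so Laplace noise suffices for it. We locate $L_\star$ by asking when the diagonal constraint stops affecting the value of the relaxation. For $b\ge k/n$, let

$$
\phi(b)=\max_{X\in\mathcal F_{\sqrt b}}\langle A,X\rangle,\qquad b_j=\frac{4^jk}{n},\qquad q_j=\frac{\phi(4b_j)-\phi(b_j)}{b_j}.
$$

Let $J$ be the first index with $b_J\ge1$. We compute $\Delta_k$ and $q_0,\dots,q_J$ deterministically to additive error $1/2$.

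**Detection rule.** Let $\Delta$ be $\frac34(\Delta_k+\operatorname{Lap}(12/\varepsilon))$, clipped to $[1,2n]$. Draw $T=\Delta/4+\operatorname{Lap}(88/\varepsilon)$. Let $j$ be the first index with $q_j+\operatorname{Lap}(176/\varepsilon)\le T$, using fresh noise for each index. If there is none, take $j=J$. Set $L^2=\min(1,4b_j)$.

**Theorem 6.1.** *This rule is $(\varepsilon/2)$-edge DP and runs in polynomial time. If $\Delta_k\ge20$, then with probability at least $1-4k\mu\,e^{-\varepsilon\Delta_k/7040}$,*

$$
\Delta_k/2\le\Delta\le\Delta_k\qquad\text{and}\qquad L_\star\le L\le4L_\star .
$$

## 7 Lower Bounds

In the next theorem, the parameters $p$, $q/p$ and $m$ set $\rho$, $\mu$ and $n$ respectively.

**Theorem 7.1.** *Let $k\ge3$, $p\ge1$ and $q\ge4p$ be integers, and let $m=3\cdot2^j$ with $j\ge1$. There is a family of isomorphic graphs on $n=\Theta(kmq)$ nodes with well-separated clusters and*

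$$
\Delta_k=\Theta(\sqrt{pq}),\qquad \Delta_\star=\Theta(\sqrt{k/n}),\qquad \mu=\Theta(q/p),\qquad \rho=\Theta(\varepsilon p).
$$

*Every $(\varepsilon,\delta)$-edge DP algorithm has, on some member of the family,*

$$
\mathbb E\operatorname{err}(\hat\sigma,\sigma^*)\ge\frac1{k+513}\Big(\frac12e^{-144\rho}-\frac\delta\varepsilon\Big).
$$

Under (3), the prefactor is absorbed in the exponent. For well-separated clusters with $k\ge3$, the worst-case error under pure DP is therefore $e^{-\Theta(\rho)}$ in the range of Corollary 4.7. Allowing $\delta\le\frac\varepsilon4e^{-144\rho}$ does not change this.

**The rate (1) fails for coherent graphs.** Take $k=3$, $p=1$, $m=6$ and $q\to\infty$, so that $\Delta_k(\Delta_\star/2-r_\star)=\Theta(1)$. For fixed $\varepsilon$, $\delta=n^{-2}$ and $\eta=1/n$, the bound (1) would give expected error $O(\log^2n/n)$. Theorem 7.1 gives $\Omega(1)$ for every private algorithm.

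**The amplification claim fails.** The statement [20, Theorem 4.1] is incorrect because nodes can be re-identified from the structure of the graph, a phenomenon known from [4]. Join nodes 1 and 2 to all of $3,\dots,n$, and consider this graph with and without the edge $\{1,2\}$. Flip each pair with a fixed probability $f=1/(e^{\varepsilon_0}+1)<1/2$.

By Hoeffding's inequality, with probability $1-o(1)$ the nodes of degree above $n/2$ are exactly 1 and 2. The event that there are exactly two such nodes and that they are adjacent is invariant under relabeling. Its probability is $1-f+o(1)$ for one graph and $f+o(1)$ for the other. So at $\delta=n^{-2}$ the shuffled mechanism needs $\varepsilon\ge\varepsilon_0-o(1)$, whereas the stated bound tends to zero.

## 8 Conclusion and Future Work

Under condition (3), the error of edge-private spectral clustering is exponentially small in $\varepsilon\Delta_k\gamma/L_\star$. This exponent is optimal up to a constant factor and is attained with pure privacy in polynomial time.

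The result has limitations. We do not know whether the term $k\mu$ in (3) is needed for efficient pure DP. Theorem 5.2 shows that $\log k$ suffices without the time constraint when $\gamma=\Theta(L_\star)$. Our rounding uses Definition 3, which asks for more separation than $r_\star<\Delta_\star/2$. The constants and the degree of the running time are large, so the mechanism is not yet practical. A faster sampler and the sharp constant in the exponent are natural next questions.

## Appendix

### A Results Used

Besides the Laplace and exponential mechanisms, composition and group privacy [13], we use the following facts.

**(F1)** [23, 29] For a compact convex set $K$ and a standard Gaussian $g$,
$$\mathbb E\sup_{z\in K}e^{\langle g,z\rangle-\|z\|^2/2}\le\exp\Big(\mathbb E\sup_{z\in K}\langle g,z\rangle\Big).$$

**(F2)** [14, 28] Let $\xi$ have density proportional to $e^h$ with respect to the standard Gaussian measure, where $h$ is $C^1$ and Lipschitz. Then some coupling with a standard Gaussian $g$ satisfies
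$$\mathbb E\|\xi-g\|^2\le2\,\mathrm{KL}(\xi\,\|\,g)\le\mathbb E\|\nabla h(\xi)\|^2.$$

**(F3)** [9] An $n\times n$ matrix $g$ of independent standard Gaussians has $\mathbb E\|g\|_2\le2\sqrt n$ and $\Pr(\|g\|_2>2\sqrt n+\tau)\le e^{-\tau^2/2}$. The same bounds follow for $(g+g^\top)/2$, which is a standard Gaussian in $\mathbb S^n$.

**(F4)** [21] Let $P$ be a log-concave probability measure on a convex body of diameter $R$. For every measurable partition $S_1,S_2,S_3$ of the body,
$$P(S_3)\ge\frac{2\operatorname{dist}(S_1,S_2)}R\min(P(S_1),P(S_2)).$$

**(F5)** [27] A finite lazy reversible chain with kernel $K$, stationary law $\pi$ and conductance $\varphi$ satisfies $|K^T(x,y)/\pi(y)-1|\le(1-\varphi^2/2)^T/\min_z\pi(z)$.

**(F6)** [13, Section 3.6] Consider queries of sensitivity $b$. Add $\operatorname{Lap}(2b/\varepsilon')$ to a threshold and independent $\operatorname{Lap}(4b/\varepsilon')$ noise to each query. Reporting the first query that crosses the threshold is $\varepsilon'$-DP.

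**(F7)** [22] For each $j\ge0$, iterated 2-lifts of $K_{3,3}$ give a simple 3-regular bipartite graph with $3\cdot2^j$ nodes on each side and second eigenvalue at most $2\sqrt2$.

### B Proof of Lemma 3.1

The block $\Pi^\perp H\Pi^\perp=\Pi^\perp X\Pi^\perp$ is positive semidefinite with trace $t$. The block $-\Pi H\Pi=\Pi(I-X)\Pi$ is positive semidefinite with trace $k-(k-t)=t$. This gives the nuclear norm identity.

Since $M$ commutes with $\Pi$, only these two blocks contribute to $\langle M,-H\rangle$. Hence $\langle M,-H\rangle\ge\lambda_k(M)t-\lambda_{k+1}(M)t\ge\Delta t$. Finally, $\operatorname{tr}X^2\le k$ gives $\|H\|_F^2\le2k-2\langle X,\Pi\rangle=2t$. ∎

### C Proof of Lemma 3.2

Let $h(x)=\max_z\{\langle x,z\rangle-\frac12\|z\|^2-s(z)\}$, with maximizer $z(x)$. The density of $\xi$ with respect to the standard Gaussian measure is $e^h/\Phi(s)$. Taking $z=0$ shows that $h\ge0$, so $\Phi(s)\ge1$.

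The function $h$ is the conjugate of a strongly convex function. It is therefore $C^1$ with $\nabla h(x)=z(x)$, which is bounded. By (F2), some coupling satisfies

$$
\mathbb E\|\xi-g\|^2\le\mathbb E\|z(\xi)\|^2\le a^{-1}\,\mathbb E\,s(z(\xi)).
$$

For every $x$,

$$
h(x)+\tfrac12s(z(x))\le\sup_z\big\{\langle x,z\rangle-\tfrac12\|z\|^2-\tfrac12s(z)\big\}.
$$

Hence $\mathbb E\,e^{s(z(\xi))/2}\le\Phi(s/2)/\Phi(s)\le\Phi(s/2)$. Jensen's inequality gives $\mathbb E\,s(z(\xi))\le2\log\Phi(s/2)$. ∎

### D Proof of Lemma 3.3

(i) The supremum splits into two independent terms.

(ii) Let $g$ be a standard Gaussian in the target space of $Q$, and let $\zeta\sim\mathcal N(0,I-Q^*Q)$ be independent of it. Then $g'=Q^*g+\zeta$ is a standard Gaussian in the domain of $Q$. If $z=Qy$ and $\psi(y)\le s(z)$, then

$$
e^{\langle g,z\rangle-\|z\|^2/2-s(z)}\le\mathbb E_\zeta\,e^{\langle g',y\rangle-\|y\|^2/2-\psi(y)}\le\mathbb E_\zeta\sup_{y'}e^{\langle g',y'\rangle-\|y'\|^2/2-\psi(y')}.
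$$

The first step uses $\mathbb E\,e^{\langle\zeta,y\rangle}=e^{(\|y\|^2-\|Qy\|^2)/2}$. Now take the supremum over $z$ and the expectation over $g$.

(iii) Write $e^{-\tau N(y)}=\int_0^\infty\mathbf 1\{N(y)\le r\}\,\tau e^{-\tau r}\,dr$. Moving the supremum inside the integral and applying (F1) gives

$$
\Phi(\tau N)\le\int_0^\infty\tau e^{-\tau r}e^{rw}\,dr=\frac{\tau}{\tau-w}\le2 .
$$

Let $K$ be the unit ball of the dual norm of $N$. By minimax duality,

$$
\sup_y\{\langle g,y\rangle-\tfrac12\|y\|^2-rN(y)\}=\tfrac12\operatorname{dist}(g,rK)^2 .
$$

Since $N\ge\|\cdot\|$, the body $K$ contains the Euclidean unit ball. So $2\tau K$ contains the $\tau$-neighborhood of $\tau K$. For $g\notin2\tau K$, it follows that $\operatorname{dist}(g,\tau K)\ge\operatorname{dist}(g,2\tau K)+\tau$. Splitting the expectation according to whether $g\in2\tau K$ gives

$$
\Phi(2\tau N)\le1+e^{-\tau^2/2}\,\Phi(\tau N)\le1+2e^{-\tau^2/2}.\qquad∎
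$$

### E Proof of Lemma 3.4

Call the $m$ excluded nodes exceptional and the others regular. Let $R_r$ be the set of unlabeled nodes before round $r$.

As long as the pivots are regular, each round labels all regular nodes of one new cluster and no other regular node. So if no pivot is exceptional, all regular nodes are labeled correctly, up to a permutation. If the first exceptional pivot occurs in round $r$, the same is true of all regular nodes outside $R_r$.

Given the past, the pivot of round $r$ is exceptional with probability at most $m/|R_r|$. Each round therefore contributes at most $m$ to the expected number of errors among regular nodes. The exceptional nodes contribute at most $m$ more. ∎

### F Proof of Theorem 4.1

Let $E=A'-A=\pm(e_ie_j^\top+e_je_i^\top)$ and $X\in\mathcal F_L$. Then $|\langle E,X\rangle|\le2L^2$. Also $EX-XE=EX-(EX)^\top$, and $EX$ has at most two nonzero rows, each of norm at most $L$. So $\|EX-XE\|_\diamond\le2L$.

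It follows that $|S_A-S_{A'}|\le4$ on $\mathcal F_L$, and hence $|V_A-V_{A'}|\le\varepsilon/8$ everywhere. The unnormalized density and its integral over any fixed domain each change by a factor of at most $e^{\varepsilon/8}$. ∎

### G Proof of Lemma 4.2

Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $A$, ordered by eigenvalue, whose first $k$ vectors are the columns of $U$. In this proof, $M_{ab}$ means $v_a^\top Mv_b$. Let $Q(Y,F)$ be the symmetric matrix with

$$
Q(Y,F)_{ab}=
\begin{cases}
\dfrac{\Delta\,(F_{ab}-v_b^\top Ye_a)}{2(\lambda_a-\lambda_b)}, & a\le k<b,\\[3mm]
\dfrac{F_{ab}+F_{ba}}4, & a,b\le k\ \text{ or }\ a,b>k .
\end{cases}
$$

In the first case $\lambda_a-\lambda_b\ge\Delta$. So the two off-diagonal blocks together have squared norm at most $\sum_{a\le k<b}\big(F_{ab}^2+(v_b^\top Ye_a)^2\big)$. The diagonal blocks have squared norm at most that of the diagonal blocks of $F$. Hence $\|Q(Y,F)\|_F^2\le\|Y\|_F^2+\|F\|_F^2$.

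Fix $X\in\mathcal F_L$, with $H$ and $t$ as in Lemma 3.1. Let $B$ attain the minimum in $\|AX-XA\|_\diamond$. Since $A\Pi=\Pi A$, Lemma 3.1 gives

$$
\bar S:=S_A(X)-S_A(\Pi)\ge\frac{\Delta t}{L^2}+\frac{\|B\|_{2,1}}L.\tag{4}
$$

Choose

$$
Y=BU,\qquad F=\Delta\,(\Pi H\Pi+\Pi^\perp H\Pi^\perp)+\Pi B\Pi^\perp .
$$

For $a\le k<b$, the identity $AX-XA=B-B^\top$ reads

$$
(\lambda_a-\lambda_b)H_{ab}=B_{ab}-B_{ba}=F_{ab}-v_b^\top Ye_a .
$$

On the diagonal blocks, $F_{ab}=\Delta H_{ab}$. Thus $H=\frac2\Delta Q(Y,F)$.

Multiplying on the right by $U$ does not increase row norms, so $\|Y\|_{2,1}\le\|B\|_{2,1}\le L\bar S$. Writing $B=\sum_ie_i(B^\top e_i)^\top$ gives

$$
\|\Pi B\Pi^\perp\|_*\le\sum_i\|\Pi e_i\|\,\|B^\top e_i\|\le L\|B\|_{2,1}.
$$

By Lemma 3.1 and (4), $\|F\|_*\le2\Delta t+L\|B\|_{2,1}\le2L^2\bar S$. The bounds on $Y$ and $F$ together give the claim. ∎

### H Proof of Theorem 4.3

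Define $s(z)=\frac\varepsilon{32}\big(S_A(\Pi+\nu z)-S_A(\Pi)\big)$ if $\Pi+\nu z\in\mathcal F_L$, and $s(z)=\infty$ otherwise. This function is closed and convex with bounded domain. Validity gives $\Pi\in\mathcal F_L$, so $s(0)=0$. The variable $\xi=(W-\Pi)/\nu$ has the density considered in Lemma 3.2. By (4) and Lemma 3.1,

$$
s(z)\ge a\|z\|_F^2,\qquad a=\frac{\varepsilon\Delta\nu^2}{64L^2}.
$$

Let $N(Y,F)=\|Y\|_{2,1}+\|F\|_*/L$. Rescale the pair in Lemma 4.2 by $2/(\Delta\nu)$. This writes each $z$ in the domain of $s$ as $Qy$ with

$$
N(y)\le\frac{192L}{\varepsilon\Delta\nu}\,s(z)=\frac{3}{16\tau}\,s(z).
$$

In particular $2\tau N(y)\le s(z)/2$. Lemma 3.3(ii) gives $\Phi(s/2)\le\Phi(2\tau N)$.

The norm $N$ is a sum over $n+1$ orthogonal blocks. Each row of $Y$ carries the Euclidean norm of $\mathbb R^k$, for which $w\le\sqrt k\le L\sqrt n$. The block $F$ carries the norm $\|\cdot\|_*/L\ge\|\cdot\|_F$, for which $w\le2L\sqrt n$ by (F3). Since $\tau\ge4L\sqrt n$, parts (i) and (iii) of Lemma 3.3 give

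$$
\log\Phi(s/2)\le2(n+1)e^{-\tau^2/2}\le4ne^{-\tau^2/2}.
$$

Couple $\xi$ with a standard Gaussian $Z$ by Lemma 3.2, and put $D=\nu(\xi-Z)$. Using (2) and $\tau^2\ge16$,

$$
\mathbb E\|D\|_F^2\le\frac{2^9L^2}{\varepsilon\Delta}\,ne^{-\tau^2/2}=\frac{\gamma L}{2^7\tau^2}\,ne^{-\tau^2/2}\le2^{-11}\gamma L\,ne^{-\tau^2/2}.\qquad∎
$$

### I Proof of Lemma 4.4

Use the coupling of Theorem 4.3. Put $\widetilde W=\Pi+\nu Z$, $\widetilde\Pi=\Pi_{\widetilde W}$ and $\alpha=\nu(2\sqrt n+\tau)$. Admissibility gives

$$
\alpha\le\frac{2\nu\tau}L=\frac{\gamma}{32L}\le\frac1{32}.
$$

By (F3), the event $\mathcal E=\{\nu\|Z\|_2\le\alpha\}$ fails with probability at most $e^{-\tau^2/2}$.

On $\mathcal E$, the top $k$ eigenvalues of $\widetilde W$ are at least $1-\alpha$, and its $k$th eigengap is at least $1/2$. From $\Pi^\perp\widetilde W\widetilde\Pi=\nu\,\Pi^\perp Z\widetilde\Pi$ we obtain

$$
\|\widetilde\Pi-\Pi\|_2=\|\Pi^\perp\widetilde\Pi\|_2\le\frac\alpha{1-\alpha}\le2\alpha .
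$$

**The Gaussian part.** Fix $i$ and write

$$
(\widetilde\Pi-\Pi)e_i=(\widetilde\Pi-\Pi)\Pi e_i+\widetilde\Pi\Pi^\perp e_i .
$$

On $\mathcal E$, the first term has norm at most $2\alpha L\le4\nu\tau$. If $\tau^2\ge n$, the second has norm at most $2\alpha\le6\nu\tau$.

Suppose instead that $\tau^2<n$. Then $\alpha\le3\nu\sqrt n$ and $k\le\tau^2/16<n/16$. Conjugate $Z$ by an independent uniformly random rotation of the range of $\Pi^\perp$. This preserves the law of $Z$ and the event $\mathcal E$, and it conjugates $\widetilde\Pi$ by the same rotation. So $\mathbf 1_{\mathcal E}\|\widetilde\Pi\Pi^\perp e_i\|$ is stochastically dominated by $\mathbf 1_{\mathcal E}\|\widetilde\Pi\Pi^\perp x\|$, where $x$ is an independent uniform unit vector in the range of $\Pi^\perp$.

On $\mathcal E$, the matrix $\widetilde\Pi\Pi^\perp$ has rank at most $k$ and norm at most $2\alpha$. The last variable is therefore dominated by $2\alpha\sqrt\chi$, where $\chi$ is the squared length of the first $k$ coordinates of a uniform unit vector in $\mathbb R^{n-k}$. For $\ell=\lceil\tau^2/2\rceil$,

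$$
\mathbb E\chi^\ell=\prod_{j=0}^{\ell-1}\frac{k+2j}{n-k+2j}\le\Big(\frac{k+2\ell}{n-k}\Big)^\ell\le\Big(\frac{19\tau^2}{15n}\Big)^\ell .
$$

Markov's inequality gives $\Pr(\chi>4\tau^2/n)\le(19/60)^\ell\le e^{-\tau^2/2}$. When $\chi\le4\tau^2/n$, we have $2\alpha\sqrt\chi\le12\nu\tau$. Since $16\nu\tau=\gamma/4$, in both cases

$$
\Pr\big(\mathcal E\text{ and }\|(\widetilde\Pi-\Pi)e_i\|>\gamma/4\big)\le e^{-\tau^2/2}.\tag{5}
$$

**The remainder.** Let $\Pi'=\Pi_{W'}$. On $\mathcal E$, Lemma 3.1 and the optimality of $\Pi'$ for $W'$ give

$$
\tfrac14\|\Pi'-\widetilde\Pi\|_F^2\le\langle\widetilde W,\widetilde\Pi-\Pi'\rangle\le\langle\widetilde W-W',\widetilde\Pi-\Pi'\rangle .
$$

Hence $\|\Pi'-\widetilde\Pi\|_F\le4(\|D\|_F+\nu)$. If $\|D\|_F\le\nu$, this is less than $\gamma/4$. Otherwise it is at most $8\|D\|_F$. In either case, at most $2^{10}\|D\|_F^2/\gamma^2$ rows of $\Pi'-\widetilde\Pi$ have norm at least $\gamma/4$.

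Adding the contributions of the failure of $\mathcal E$, of (5) and of the remainder,

$$
\mathbb E\operatorname{bad}(W')\le\Big(2+\frac L{2\gamma}\Big)e^{-\tau^2/2}\le\frac{3L}\gamma e^{-\tau^2/2}.\qquad∎
$$

### J Proof of Lemma 4.5

We use a grid walk, following [2, 5]. Admissibility and (2) give $\nu\le2^{-8}$, $1/\nu\le n^{3/2}$ and $1/\varepsilon\le n$.

**Discretization.** Use the $d=n(n+1)/2$ upper-triangular entries as coordinates. Let $\mathcal C$ be the cube $\{W:|W_{ij}|\le4n\text{ for all }i,j\}$, and let $P$ be the law of $W$ conditioned on $\mathcal C$.

The gradient of $V_A$ at $W$ is $(W-X)/\nu^2$, where $X$ is the minimizer in Definition 4. On $\mathcal C$ it has Frobenius norm at most $5n^2/\nu^2$. Divide $\mathcal C$ into cubic cells of side

$$
h=\frac{8n}{\lceil1600\,n^4/(\varepsilon\nu^2)\rceil}.
$$

Each cell has Frobenius diameter $nh\le\nu$, and $V_A$ varies on it by at most $\varepsilon/40$.

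Give the cell with center $x$ a rational weight $\omega(x)$, computed deterministically, with $|\log\omega(x)+V_A(x)|\le\varepsilon/40$. The ellipsoid method [15] computes such a weight in polynomial time. Indeed, $V_A(x)$ is the value of a convex program in $X$ and a symmetric matrix $M$, where $B=\frac12(AX-XA)+M$. We may restrict $M$ to a ball of polynomial radius. Within its affine hull, $\mathcal F_L$ contains a ball of radius $1/n$ about $(k/n)I$.

Let $\pi$ be the normalized weights. They agree with the $P$-probabilities of the cells up to a factor $e^{\pm\varepsilon/10}$.

**Mixing.** Run the lazy Metropolis walk for $\pi$, which proposes each adjacent cell with probability $1/(4d)$. The stationary flow between adjacent cells $x,y$ is $\min(\pi(x),\pi(y))/(4d)$. The integral of the density of $P$ over their common facet is within a constant factor of $\min(\pi(x),\pi(y))/h$.

Let $S$ be a union of cells, and let $R=8n\sqrt d$ be the diameter of $\mathcal C$. Apply (F4) with $S_3$ a shrinking neighborhood of the facets that separate $S$ from its complement. In the limit, the integral of the density over these facets is at least $(2/R)\min(P(S),1-P(S))$. So the conductance is $\Omega(h/(dR))$, which is inverse polynomial in $n$.

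Also $\log(1/\min_x\pi(x))$ is polynomial in $n$. By (F5), after a fixed polynomial number of steps, the law of the walk agrees with $\pi$ up to a factor $e^{\pm\varepsilon/40}$. Output the center $\widehat W$ of the final cell.

**Privacy.** On every graph, the law of $\widehat W$ agrees up to a factor $e^{\pm\varepsilon/8}$ with the law of the cell center of a sample from $P$. By Theorem 4.1, the privacy loss is at most $\varepsilon/4+2\cdot\varepsilon/8=\varepsilon/2$.

**Accuracy.** For a valid pair, Theorem 4.3 gives

$$
\mathbb E\|W\|_F^2\le3\big(k+\nu^2d+\mathbb E\|D\|_F^2\big)\le4n^2 .
$$

So $\Pr(W\in\mathcal C)\ge3/4$. Let $W'$ be the center of the cell of $W$ when $W\in\mathcal C$, and let $W'=W$ otherwise. Then

$$
\mathbb E\operatorname{bad}(\widehat W)\le\tfrac43e^{1/8}\,\mathbb E\operatorname{bad}(W')\le2\,\mathbb E\operatorname{bad}(W'),
$$

and Lemma 4.4 completes the proof. ∎

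### K Proof of Theorem 4.6 and Corollary 4.7

Privacy and running time follow by composing Theorem 6.1 with Lemma 4.5. Steps 3 and 4 are post-processing.

Assume (3) with $C\ge2^{27}$. Since $\gamma\le L_\star$, we have $\Delta_k\ge\varepsilon\Delta_k\ge\rho\ge20$. On the event of Theorem 6.1,

$$
\tau^2\ge2^{-19}\rho\ge2^8nL_\star^2\ge16nL^2 ,
$$

so $(\Delta,L)$ is valid for $G$. Lemma 4.5 gives

$$
\mathbb E\operatorname{bad}(\widehat W)\le4k\mu\,e^{-\rho/7040}+24\,\frac{L_\star}\gamma\,e^{-2^{-20}\rho}.
$$

By (3), both $k\mu$ and $L_\star/\gamma$ are at most $e^{\rho/C}$, and $k+1\le2k\mu$. For $C$ large enough, the right side is therefore at most $e^{-c\rho}/(k+1)$ with $c=2^{-21}$. This proves (a).

For (b), exclude the nodes counted by $\operatorname{bad}(\widehat W)$ and the at most $\beta_0n$ nodes outside the margin set. For the remaining pairs, $\|\widehat\Pi e_i-\widehat\Pi e_j\|$ differs from $\|u_i-u_j\|$ by less than $\gamma$. It is thus at most $\theta$ exactly when $\sigma_i^*=\sigma_j^*$. Lemma 3.4 gives

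$$
\mathbb E\operatorname{err}(\hat\sigma,\sigma^*)\le(k+1)\big(\beta_0+\mathbb E\operatorname{bad}(\widehat W)\big)\le(k+1)\beta_0+e^{-c\rho}.
$$

The claim on exact recovery follows from Markov's inequality, because a nonzero error rate is at least $1/n$.

For the corollary, replace each row of $U$ by its cluster mean, and then replace one of the two closest means by the other. Each row moves by at most $r_\star+\Delta_\star\le9\Delta_\star/8$. The new matrix has rank below $k$, so its Frobenius distance from $U$ is at least one. Hence $\gamma=\Delta_\star/4\ge2/(9\sqrt n)$, that is, $L_\star/\gamma\le\frac92\sqrt{k\mu}$. The assertions follow. ∎

### L Proof of Theorem 5.1

Let $\Gamma(G)$ be the graph that joins $i\ne j$ when $\|u_i-u_j\|\le\theta$. Define

$$
\gamma_G=\min\Big\{L_\star,\ \min_{i\ne j}\big|\|u_i-u_j\|-\theta\big|\Big\},\qquad f(G)=\frac{\Delta_k\gamma_G}{L_\star}\le\Delta_k .
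$$

If $\Delta_k=0$, set $f(G)=0$ and let $\Gamma(G)$ be empty. The algorithm tests whether

$$
f(G)+\operatorname{Lap}(20/\varepsilon)>20+(20/\varepsilon)\log(1/\delta).
$$

If so, and if $\Gamma(G)$ has at most $k$ components, it outputs these components. Otherwise it outputs a fixed labeling.

Suppose $f(G)>20$, and let $G'$ differ from $G$ in the pair $\{i,j\}$. Weyl's inequality gives $\Delta_k'\ge\Delta_k-2$. Put $x=\|\Pi-\Pi'\|_F$. Apply Lemma 3.1 to both graphs and use $\Pi_{ij}=\langle\Pi e_i,\Pi e_j\rangle$ to get

$$
(\Delta_k-1)x^2\le\langle A-A',\Pi-\Pi'\rangle\le2|\Pi_{ij}-\Pi'_{ij}|\le4L_\star x+2x^2 .
$$

Thus $x\le5L_\star/\Delta_k$. Row norms change by at most $x$, and pairwise distances by at most $2x<\gamma_G$. So $\Gamma(G')=\Gamma(G)$, and

$$
f(G')\ge(f(G)-10)\,\frac{1-2/\Delta_k}{1+5/\Delta_k}\ge f(G)-17 .
$$

If $f(G)\le20$, then $f(G')\ge f(G)-20$ trivially. Hence $f$ has sensitivity at most 20.

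Now take two neighboring graphs. If either has $f>20$, their outputs are the same function of an $\varepsilon$-DP test. Otherwise each passes the test with probability at most $\delta/2$. This proves privacy.

Under the margin assumption, $f(G)\ge\rho/\varepsilon$ and the components of $\Gamma(G)$ are the clusters. The test fails with probability at most $\exp(-\rho/20+1+\log(1/\delta))\le e^{-\rho/40}$. ∎

### M Proof of Theorem 5.2

For a partition $\sigma$ into at most $k$ parts, let $\mathcal G_\sigma$ be the set of graphs with $\Delta_k\ge\Delta$ and $L_\star\le L$ on which $\sigma$ has margin $\gamma$ at threshold $\theta$. Let $t_\sigma$ be the number of edge changes from $G$ to $\mathcal G_\sigma$. Among partitions with $\mathcal G_\sigma\neq\emptyset$, output $\sigma$ with probability proportional to $e^{-\varepsilon t_\sigma/2}$. This is $\varepsilon$-edge DP.

Let $G\in\mathcal G_{\sigma^*}$, and let $G'\in\mathcal G_\sigma$ be at distance $t_\sigma$ from it. Lemma 3.1, applied to both graphs, gives

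$$
\Delta\|\Pi-\Pi'\|_F^2\le\langle A-A',\Pi-\Pi'\rangle\le4t_\sigma L^2 .
$$

So at most $4t_\sigma L^2/(\Delta\gamma^2)$ rows move by $\gamma$ or more. On the other rows, distances change by less than $2\gamma$, and the two partitions agree.

A partition with $m$ errors therefore has weight at most $e^{-\lambda m}$, where $\lambda=\varepsilon\Delta\gamma^2/(8L^2)$. There are at most $\binom nmk^m$ such partitions, and $\sigma^*$ has weight one. The number $M$ of errors thus satisfies

$$
e^{\mathbb EM}\le\mathbb E\,e^M\le(1+ke^{1-\lambda})^n,
$$

which gives $\mathbb EM\le nke^{1-\lambda}$. ∎

### N Proof of Theorem 6.1

One edge changes $\Delta_k$ by at most 2 and $\phi(b)$ by at most $2b$. It therefore changes $q_j$ by at most 10. The computed values have sensitivities at most 3 and 11. By the Laplace mechanism and (F6), each of the two stages is $(\varepsilon/4)$-DP. There are $O(\log n)$ semidefinite programs, each solvable in polynomial time within the affine hull of its feasible set.

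The function $\phi$ is concave and nondecreasing, and it equals $\langle A,\Pi\rangle$ for $b\ge L_\star^2$. Let $j_\star$ be the first index with $b_{j_\star}\ge L_\star^2$. Then $q_{j_\star}=0$ and $b_{j_\star}\le4L_\star^2$.

Let $j\le j_\star-2$, so that $4b_j<L_\star^2$. Every $X\in\mathcal F_{\sqrt{b_j}}$ has rows of norm at most $L_\star/2$, and so $\|X-\Pi\|_F\ge L_\star/2$. Lemma 3.1 gives $\phi(L_\star^2)-\phi(b_j)\ge\Delta_kL_\star^2/8$. By concavity,

$$
q_j\ge3\,\frac{\phi(L_\star^2)-\phi(b_j)}{L_\star^2-b_j}\ge\frac38\Delta_k .
$$

Up to index $j_\star$, the rule uses at most $j_\star+3\le4+\log_4\mu\le4k\mu$ Laplace variables. With the stated probability, each has absolute value at most $\Delta_k/40$. The numerical errors are also at most $\Delta_k/40$.

On this event, $0.7\Delta_k\le\Delta\le0.8\Delta_k$ and $0.15\Delta_k\le T\le0.225\Delta_k$. The noisy value of $q_{j_\star}$ is at most $0.05\Delta_k$. For $j\le j_\star-2$, the noisy value of $q_j$ is at least $0.325\Delta_k$. So the rule stops at $j_\star-1$ or $j_\star$, and $L_\star^2\le L^2\le16L_\star^2$. ∎

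### O Proof of Theorem 7.1

**The graph.** Take the bipartite graph of (F7) with $m$ nodes on each side. Replace each left node by $p$ *hubs*, each right node by $q$ *leaves*, and each edge by a complete bipartite graph. There are $s=mq$ leaves, each of degree $3p$. This component has top eigenvalue $3\sqrt{pq}$ and second eigenvalue at most $2\sqrt{2pq}$.

Add $2s$ isolated nodes, two cliques of size $256s$ and $k-3$ cliques of size $s$. Then $ks\le n\le(k+513)s$. The $k$ clusters are:

- the hubs;
- the leaves;
- the isolated nodes together with the two large cliques;
- each of the $k-3$ small cliques.

Each of the $k-1$ cliques has top eigenvalue at least $6q-1>3\sqrt{pq}$. Hence $\lambda_k=3\sqrt{pq}$ and $\sqrt{pq}/6\le\Delta_k\le3\sqrt{pq}$.

Put $a=1/\sqrt{2s}$. Up to a rotation, the embedding is as follows.

| Nodes | Position |
|---|---|
| hubs | $a\sqrt{q/p}\;e_1$ |
| leaves | $a\,e_1$ |
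| isolated nodes | $0$ |
| large cliques | $e_2/(16\sqrt s)$ and $e_3/(16\sqrt s)$ |
| small cliques | $e_4/\sqrt s,\dots,e_k/\sqrt s$ |

Since $q\ge4p$, we have $L_\star=a\sqrt{q/p}$, $a\le\Delta_\star\le2a$ and $r_\star\le a/8$. So the clusters are well separated. With $\gamma=\Delta_\star/4$, we get $\varepsilon p/24\le\rho\le3\varepsilon p/2$. The other stated orders follow directly.

**The family.** Name the leaves $x_1,\dots,x_s$ and the isolated nodes $y_1,\dots,y_s,z_1,\dots,z_s$. For $\omega\in\{0,1\}^s$, obtain $G_\omega$ and its labeling by exchanging $x_i$ and $y_i$ whenever $\omega_i=1$. Changing one bit of $\omega$ changes $t=6p$ edges.

From the output $\hat\sigma$, define $\hat\omega_i=\mathbf 1\{\hat\sigma_{y_i}\ne\hat\sigma_{z_i}\}$. If $y_i$ and $z_i$ are both labeled correctly under the optimal permutation, then $\hat\omega_i=\omega_i$. The pairs $\{y_i,z_i\}$ are disjoint, so

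$$
n\operatorname{err}(\hat\sigma,\sigma^*)\ge\sum_{i=1}^s\mathbf 1\{\hat\omega_i\ne\omega_i\}.
$$

Fix all bits except the $i$th. Let $P_0$ and $P_1$ be the probabilities that $\hat\omega_i$ is wrong when $\omega_i=0$ and $\omega_i=1$. Group privacy gives

$$
1-P_0\le e^{t\varepsilon}(P_1+\delta/\varepsilon),\qquad 1-P_1\le e^{t\varepsilon}(P_0+\delta/\varepsilon).
$$

Adding these inequalities gives $(P_0+P_1)/2\ge\frac12e^{-t\varepsilon}-\delta/\varepsilon$. Now average over a uniformly random $\omega$ and sum over $i$. Since $t\varepsilon=6\varepsilon p\le144\rho$ and $s/n\ge1/(k+513)$, some $G_\omega$ satisfies the claimed bound. ∎
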